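\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\HW}{{\mathcal{H}_2(W)}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfx}{\mathbf{x}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\res}{res}

\title{Weighted-$\Ht$ Model Reduction of Relaxation Systems:\\
Exact Interpolation and a Sharp Threshold for Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

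\begin{document}
\maketitle

\begin{abstract}
The known interpolation conditions for weighted-$\Ht$ optimal model
reduction are only necessary, and they concern a transform of the error
instead of the error itself. We strengthen them in both respects for SISO
relaxation systems, that is, stable state-space symmetric systems. The
results hold for every nonzero bounded weight of even modulus and every
reduced order $r$ below the order of the system. Each stable model that
satisfies the conditions interpolates the original transfer function at
exactly $2r$ points of the open right half-plane, and is again a relaxation
system. Conversely, each such interpolant satisfies the conditions for some
weight. If the ratio of the extreme poles of the system is at most
$7+4\sqrt3$, the conditions have exactly one solution, the global optimum.
This constant cannot be increased for any $r$. For every stable system that
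is not a relaxation system up to sign, the interpolation property fails for
some weight and some order $r$, which may exceed the order of the system.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:sys}
\bfE\dot\bfx(t)=\bfA\bfx(t)+\bfb\,u(t),\qquad y(t)=\bfc^T\bfx(t)
\end{equation}
be a minimal realization of a real, asymptotically stable, single
input/single output (SISO) system of order $n$, with transfer function
$G(s)=\bfc^T(s\bfE-\bfA)^{-1}\bfb$. We wish to approximate $G$ from the set
$\cR_r$ of real, stable, strictly proper rational functions of order at most
$r$. We call $G$ a \emph{relaxation system} \cite{Wil} if
\begin{equation}\label{eq:relax}
G(s)=\sum_{i=1}^n\frac{\phi_i}{s+x_i},\qquad
\phi_i>0,\quad 0<x_1<\dots<x_n,
\end{equation}
and we then put $\kappa(G)=x_n/x_1$. These are the systems that have a
realization with $\bfE$ and $-\bfA$ symmetric positive definite and
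$\bfb=\bfc$. They include RC networks and discretized diffusion problems
with collocated input and output. No such structure is imposed on the reduced
models.

Throughout, $\cP_k$ denotes the real polynomials of degree at most $k$,
$\IC_+$ is the open right half-plane, and zeros and interpolation points are
counted with multiplicity. A model of order exactly $r$ is written $G_r=p/q$,
with $q$ monic of degree $r$ and $p\in\cP_{r-1}$ coprime to $q$.

\subsection{Interpolatory Reduction}

Two bases $\bfV,\bfU\in\IC^{n\times r}$ determine the projected model
\begin{equation}\label{eq:proj}
G_r(s)=\bfc^T\bfV\,(s\,\bfU^T\bfE\bfV-\bfU^T\bfA\bfV)^{-1}\bfU^T\bfb .
\end{equation}
Suppose that $\bfV$ spans the rational Krylov space of the vectors
$(\sigma_j\bfE-\bfA)^{-1}\bfb$, $1\le j\le r$, and $\bfU$ that of
$(\sigma_j\bfE-\bfA)^{-T}\bfc$, $r<j\le 2r$, with derivatives included at
repeated points. If the reduced pencil is invertible at each $\sigma_j$, then
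$G_r$ interpolates $G$ at $\sigma_1,\dots,\sigma_{2r}$ \cite{Gri}. An optimal
model for the unweighted $\Ht$ norm interpolates $G$ doubly at the mirror
images of its own poles \cite{ML,GAB}. This is why it can be sought among
rational Krylov projections.

\subsection{Reduction with a Frequency Weight}

A \emph{weight} is a bounded measurable function $W$ on the imaginary axis
such that $|W(\imath\omega)|$ is even and not almost everywhere zero. This
covers real $\mathcal H_\infty$ weights and indicator functions of symmetric
frequency bands. Put
\[
d\nu=\frac{|W(\imath\omega)|^2}{2\pi}\,d\omega,\qquad
\langle G,H\rangle_\HW=\int\overline{G}\,H\,d\nu,
\]
where integrands are evaluated at $s=\imath\omega$. The weighted-$\Ht$
problem is
\begin{equation}\label{eq:prob}
\text{minimize }\ \|G-G_r\|_\HW\ \text{ over }\ G_r\in\cR_r .
\end{equation}

For a stable rational weight with simple poles $\gamma_k$, Ani\'c, Beattie,
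Gugercin and Antoulas \cite{ABGA} introduced the transform
\begin{equation}\label{eq:Fold}
\fF[G](s)=G(s)W(s)W(-s)+
\sum_k G(-\gamma_k)W(-\gamma_k)\frac{\res[W,\gamma_k]}{s+\gamma_k}.
\end{equation}
Their main theorem states that a solution of \eqref{eq:prob} with simple poles
$\hat\lambda_1,\dots,\hat\lambda_r$ satisfies
\begin{equation}\label{eq:cond}
\fF[G_r](-\hat\lambda_k)=\fF[G](-\hat\lambda_k),\qquad
\fF[G_r]'(-\hat\lambda_k)=\fF[G]'(-\hat\lambda_k),\qquad k=1,\dots,r.
\end{equation}
Breiten, Beattie and Gugercin \cite{BBG} extended this to several inputs and
outputs and proved it equivalent to the matrix conditions of Halevi
\cite{Hal}. Similar necessary conditions are known for discrete least squares
\cite{MG} and in reproducing kernel Hilbert spaces \cite{DAKV}.

Two difficulties remain. First, \eqref{eq:cond} does not say that $G_r$
interpolates $G$ anywhere, and the projection methods of \cite{BBG,ZSAD}
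satisfy it only approximately in general. Second, \eqref{eq:cond} is not
sufficient. Leblond, Saff and Wielonsky \cite{LSW} showed that a weight can
create spurious critical points even when $G$ itself is an admissible model;
see also \cite{SS}. For relaxation systems and $W=1$, Baratchart and Wielonsky
\cite{BW} proved that the critical point is unique under a bound on the poles
that corresponds to $\kappa(G)$ below about $9.9$.

We prove the following for a relaxation system $G$ of order $n>r$.
\begin{itemize}
\item For every weight, each stable solution of \eqref{eq:cond} interpolates
$G$ itself at exactly $2r$ points of $\IC_+$. It has simple real poles and
positive residues, and it is a rational Krylov projection of \eqref{eq:sys}.
Every set of $2r$ points of $\IC_+$ that is closed under conjugation occurs
for some weight (Theorem~\ref{thm:interp}).
\item If $\kappa(G)\le7+4\sqrt3\approx13.93$, then for every weight the
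conditions \eqref{eq:cond} are necessary and sufficient for global optimality,
and they have exactly one stable solution (Theorem~\ref{thm:suff}).
\end{itemize}
Section~\ref{sec:examples} shows that the constant is best possible for each
$r$. It also shows that, up to sign, only relaxation systems have the
interpolation property for all weights and all orders, where orders $r\ge n$
are admitted.

\section{Weighted-$\Ht$ reduction of relaxation systems}

\subsection{A representation of the optimality conditions}

For an arbitrary weight, define
\[
\fF[H](z)=\int\frac{H(\imath\omega)}{z-\imath\omega}\,d\nu(\omega),
\qquad z\in\IC_+ .
\]
This is the orthogonal projection of $H|W|^2$ onto $\Ht$, so it agrees with
\eqref{eq:Fold} whenever that formula applies. We call a model $G_r\in\cR_r$
of order exactly $r$ \emph{$W$-stationary} if, for each pole $\hat\lambda$ of
$G_r$ of multiplicity $m$, the function $\fF[G-G_r]$ vanishes to order at least
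$2m$ at $-\hat\lambda$. For simple poles this is \eqref{eq:cond}.

The first lemma is the usual first-order argument \cite{LSW,ABGA}, in the
generality that we need. Since $\nu$ is even, integrals of real rational
functions and of their products with conjugates are real.

\begin{lem}\label{lem:first}
Let $G$ be stable of order $n$, let $W$ be a weight, and write $E=G-G_r$.
\begin{enumerate}
\item[(a)] A stable model $G_r=p/q$ of order $r$ is $W$-stationary if and only
if
\begin{equation}\label{eq:orth}
\langle E,\,v/q^2\rangle_\HW=0\qquad\text{for all }v\in\cP_{2r-1}.
\end{equation}
Equivalently, $\|E\|^2_\HW$ has zero gradient in the coefficients of $p$ and
$q$.
\item[(b)] If $r<n$, every local minimizer of \eqref{eq:prob} has order $r$ and
is $W$-stationary.
\end{enumerate}
\end{lem}

\begin{proof}
Up to a nonzero factor and conjugation, the derivative of order $j-1$ of
$\fF[E]$ at $-\bar\lambda$ is $\langle E,(s-\lambda)^{-j}\rangle_\HW$. Partial
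fractions give the equivalence with \eqref{eq:orth}. For
$\dot p,\dot q\in\cP_{r-1}$ we have
\begin{equation}\label{eq:curve}
\frac{p+\tau\dot p}{q+\tau\dot q}
=G_r+\tau\frac{v}{q^2}-\tau^2\frac{v\,\dot q}{q^3}+O(\tau^3),
\qquad v=q\dot p-p\dot q .
\end{equation}
Because $p$ and $q$ are coprime, $(\dot p,\dot q)\mapsto v$ is a bijection onto
$\cP_{2r-1}$. This proves (a).

If a local minimizer had order less than $r$, then $G_r+\tau/(s+y)$ would be
admissible for all real $\tau$ and all $y>0$. Hence $\fF[E](y)=0$ for $y>0$,
and so $\fF[E]\equiv0$. Then $E$ would be orthogonal to every stable partial
fraction, and therefore to itself. This is impossible for $r<n$, and (b)
follows from (a).
\end{proof}

\subsection{An expression for the interpolation error}

Let $M=\sum_i m_i/(s+x_i)$ be a relaxation system. Then $M'<0$ on the real
axis, and the zeros $-\alpha_k$ of $M$ are simple and interlace its poles. If
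$\sum_i m_i=1$, partial fractions give
\begin{equation}\label{eq:K}
K(s):=\frac1{M(s)}=s+\beta_0+\sum_{k\ge1}\frac{\beta_k\,s}{s+\alpha_k},
\qquad \beta_0,\beta_k>0 .
\end{equation}
Conversely, a function of the form \eqref{eq:K} with distinct $\alpha_k>0$
increases between its poles and is positive at $0$. Its reciprocal is
therefore a relaxation system. On the imaginary axis,
\[
K=\frac{A+\imath\omega B}{|M|^2},\qquad
A(\omega)=\sum_i\frac{m_ix_i}{x_i^2+\omega^2},\qquad
B(\omega)=\sum_i\frac{m_i}{x_i^2+\omega^2}.
\]
In particular, for $s=\imath\omega$,
\begin{equation}\label{eq:PR}
\re K(s)>0,\qquad\text{and}\qquad
\re\frac{K(s)}{s+y}>0\quad\text{if } y\ge0 \text{ and } s+y\ne0 .
\end{equation}

The next lemma is the classical description of multipoint Pad\'e approximants
of Markov functions \cite{GL}.

\begin{lem}\label{lem:pade}
Let $G$ be the relaxation system \eqref{eq:relax}, let $r<n$, and let
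$\Omega\in\cP_{2r}$ be positive on $(-\infty,0)$. There is a relaxation system
$G_\Omega=p/q$ of order $r$, with poles in $(-x_n,-x_1)$, such that
\begin{equation}\label{eq:err}
G-G_\Omega=\frac{\Omega M}{q^2}
\end{equation}
for a relaxation system $M$. The polynomials $p$ and $q$ depend continuously on
$\Omega$ and are unchanged by positive scaling of $\Omega$. If $\Omega$ has
$2r$ zeros in $\IC_+$, then $G_\Omega$ is the only stable strictly proper
rational function of order at most $r$ that interpolates $G$ at these zeros.
\end{lem}

\begin{proof}
Let $q$ be the monic orthogonal polynomial of degree $r$ for the masses
$\phi_i/\Omega(-x_i)$ at the points $-x_i$. Its zeros are simple and lie in
$(-x_n,-x_1)$. By orthogonality,
\[
L(s)=\sum_i\frac{\phi_i\,q(-x_i)}{\Omega(-x_i)(s+x_i)}=O(s^{-r-1})
\qquad(s\to\infty).
\]
Hence $p=qG-\Omega L$, which has no poles, lies in $\cP_{r-1}$. The function
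$M=qL$ is strictly proper. Its residues $\phi_iq(-x_i)^2/\Omega(-x_i)$ are
nonnegative, and not all zero since $r<n$. This gives \eqref{eq:err}.

At a zero $-\alpha$ of $q$, the function $L$ is analytic, so $M(-\alpha)=0$ and
\begin{equation}\label{eq:res}
\res\Big[\frac{\Omega M}{q^2},-\alpha\Big]
=\frac{\Omega(-\alpha)M'(-\alpha)}{q'(-\alpha)^2}<0 .
\end{equation}
Thus $p/q$ has a positive residue at each zero of $q$. Continuity and scale
invariance are clear from the construction. Finally, the difference of two
interpolants has a numerator of degree less than $2r$ with $2r$ zeros, so it
vanishes.
\end{proof}

We call $\Omega$ a \emph{node polynomial} if it is real of degree $2r$, has a
positive leading coefficient, and has all its zeros in $\IC_+$. The
coefficients of $\Omega(-s)$ are then positive. So the corresponding
interpolants all lie in
\[
\cK=\{G_\Omega:\ \Omega\in\cP_{2r},\ \Omega(-s)\text{ has nonnegative
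coefficients with sum }1\}.
\]
By Lemma~\ref{lem:pade}, $\cK$ is compact in the space of coefficients, and all
its members are stable and of order exactly $r$.

\subsection{Optimality conditions that interpolate $G$}

We locate the zeros of the error by dividing out a misplaced zero, as one does
for orthogonal polynomials. The outcome is a direction along which the error
decreases at every frequency where it is nonzero, so that the weight plays no
role. Positive realness has been used in a similar way to exclude false
stationary points in system identification \cite{GAS}.

\begin{lem}\label{lem:descent}
Let $K$ be as in \eqref{eq:K}, and let $0\ne\Omega\in\cP_{2r}$ have fewer than
$2r$ zeros in $\IC_+$. Then there is $v\in\cP_{2r-1}$ such that
$\re(vK/\Omega)>0$ at every point of the imaginary axis where $\Omega\neq0$.
\end{lem}

\begin{proof}
If $\deg\Omega<2r$, take $v=\Omega$. If $\Omega$ has a real zero $-y\le0$, take
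$v=\Omega/(s+y)$. In both cases the claim is \eqref{eq:PR}.

Otherwise $\Omega$ has a factor $h=s^2+\gamma s+\omega_0^2$ with $\gamma\ge0$
and $\omega_0>0$. Take
\[
v=(l_0+l_1s)\,\Omega/h,\qquad
l_0=\omega_0^2B(\omega_0),\quad l_1=A(\omega_0).
\]
On the imaginary axis,
\[
|hM|^2\,\re\frac{vK}{\Omega}
=(\omega_0^2-\omega^2)(l_0A-l_1\omega^2B)+\gamma\omega^2(l_0B+l_1A).
\]
As functions of $\omega^2$, $A$ is strictly decreasing and $\omega^2B$ is
strictly increasing. So $l_0A-l_1\omega^2B$ has the sign of
$\omega_0^2-\omega^2$, and the first term is positive for
$\omega\ne\pm\omega_0$. The second term is nonnegative. At $\pm\omega_0$ it is
positive unless $\gamma=0$, and in that case $\Omega(\pm\imath\omega_0)=0$.
\end{proof}

\begin{thm}\label{thm:interp}
Let $G$ be a relaxation system of order $n$, and let $r\ge1$.
\begin{enumerate}
\item[(a)] Let $W$ be any weight and let $G_r\neq G$ be $W$-stationary of order
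$r$. Then $r<n$ and $G_r=G_\Omega$ for a node polynomial $\Omega$. Thus $G_r$
interpolates $G$ at exactly $2r$ points of $\IC_+$ and at no point of the
imaginary axis, and $G_r$ is a relaxation system with poles in $(-x_n,-x_1)$.
\item[(b)] If $r<n$ and $\Omega$ is a node polynomial, then $G_\Omega=p/q$ is
stationary for the stable rational weight $W_\Omega(s)=q(s)^2/\Omega(-s)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Write $G_r=p/q$, $E=G-G_r$ and $I=\{i: q(-x_i)\ne0\}$. The function
$q^2E=q(qG-p)$ is $O(s^{2r-1})$ at infinity. Its poles are the points $-x_i$,
$i\in I$, and they are simple with positive residues $\phi_iq(-x_i)^2$. The set
$I$ is not empty, since otherwise $v=q^2E$ in \eqref{eq:orth} would give $E=0$.

Because its residues are positive, $q^2E$ has a zero between any two
consecutive poles. Choose one zero in each gap, and let $c$ be the monic
polynomial with these $|I|-1$ zeros. By interlacing,
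\[
M=\frac{c}{\prod_{i\in I}(s+x_i)}=\sum_{i\in I}\frac{m_i}{s+x_i},
\qquad m_i>0,\quad\sum_{i\in I} m_i=1 .
\]
Moreover,
\begin{equation}\label{eq:fact}
q^2E=\Omega M\qquad\text{for a nonzero }\Omega\in\cP_{2r}.
\end{equation}
Let $K=1/M$, and introduce the even probability measure
$d\rho=|E|^2d\nu/\|E\|^2_\HW$. Since $\overline E\,v/q^2=|E|^2\,vK/\Omega$,
condition \eqref{eq:orth} becomes
\begin{equation}\label{eq:rho}
\int\frac{vK}{\Omega}\,d\rho=0\qquad\text{for all }v\in\cP_{2r-1}.
\end{equation}
The measure $\rho$ has no atoms, so Lemma~\ref{lem:descent} shows that $\Omega$
has $2r$ zeros in $\IC_+$. Comparing residues in \eqref{eq:fact} gives
$\Omega(-x_i)>0$ for $i\in I$. Hence $\Omega$ is a node polynomial.

The zeros of $q$ lie in the left half-plane, where $\Omega\neq0$, and $qG-p$ is
analytic at each of them. So \eqref{eq:fact} implies that $q$ divides $c$, and
$r\le n-1$. Also by \eqref{eq:fact}, the zeros of $E$ in the closed right
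half-plane are exactly those of $\Omega$. Lemma~\ref{lem:pade} now gives
$G_r=G_\Omega$.

(b) For $W=W_\Omega$, formula \eqref{eq:err} gives
\[
\langle G-G_\Omega,\,v/q^2\rangle_\HW
=\frac1{2\pi}\int M(-\imath\omega)\,
\frac{v(\imath\omega)}{\Omega(\imath\omega)}\,d\omega .
\]
The function $M(-s)v(s)/\Omega(s)$ is analytic in the closed left half-plane
and is $O(s^{-2})$. The integral therefore vanishes.
\end{proof}

By (b), nothing more can be said about the interpolation points without
information on the weight. Taking $r=n$ in (a) shows that a relaxation system
has no spurious stationary model of its own order, whatever the weight.

Existence of a minimizer is not obvious for a weight that vanishes on a band or
at infinity, because poles might drift there. Theorem~\ref{thm:interp} rules
this out.

\begin{cor}\label{cor:exist}
Let $G$ be a relaxation system of order $n>r$, and let $W$ be any weight. Then
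\eqref{eq:prob} has a solution. Every local minimizer is a relaxation system of
order $r$, and is a rational Krylov projection \eqref{eq:proj} with
$\sigma_1,\dots,\sigma_{2r}\in\IC_+$.
\end{cor}

\begin{proof}
First replace $|W|^2$ by $|W|^2+\varepsilon$. A minimizing sequence $p_j/q_j$
is then bounded in $\Ht$, hence locally bounded in $\IC_+$. Scale the pairs
$(p_j,q_j)$ to have unit coefficient norm, and pass to a limit $(p,q)$ along a
subsequence. Local boundedness shows that $q\neq0$ and that $p/q$ has no pole
in $\IC_+$. By Fatou's lemma, $p/q$ is square integrable on the axis, so it
lies in $\cR_r$, and it attains the infimum. By Lemma~\ref{lem:first} and
Theorem~\ref{thm:interp}, it lies in $\cK$. Any limit point in $\cK$ of these
minimizers, as $\varepsilon\to0$, solves \eqref{eq:prob}.

By the same two results, a local minimizer equals $G_\Omega$ for a node
polynomial $\Omega$. Write $\Omega=\Omega_1\Omega_2$ with factors of degree
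$r$, complex if necessary. Use coordinates in which $\bfE=\mathbf I$,
$\bfA=-\operatorname{diag}(x_i)$ and $\bfb=\bfc=(\sqrt{\phi_i})_i$. The Krylov
spaces for the zeros of $\Omega_1$ and $\Omega_2$ have the bases
\[
\bfV=[\Omega_1(\bfA)^{-1}\bfA^j\bfb]_{j=0}^{r-1},\qquad
\bfU=[\Omega_2(\bfA)^{-1}\bfA^j\bfb]_{j=0}^{r-1}.
\]
Since $\Omega(\bfA)$ is positive definite, so are $\bfU^T\bfV$ and
$-\bfU^T\bfA\bfV$. Hence \eqref{eq:proj} is stable and interpolates $G$ at the
zeros of $\Omega$. By Lemma~\ref{lem:pade} it equals $G_\Omega$.
\end{proof}

\subsection{Sufficiency of the optimality conditions}

As in the unweighted theory of \cite{BW}, we show that every stationary model
is a nondegenerate minimum and then apply a topological argument. The main step
is to remove the weight from the Hessian estimate, by a quadrature formula that
follows from \eqref{eq:rho}. What is left is an inequality for the Poisson
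averages
\[
P_x[f]=\frac1\pi\int f(\imath\omega)\,\frac{x\,d\omega}{x^2+\omega^2},
\qquad x>0 .
\]
For a proper rational $f$, we have $P_x[f]=f(x)$ if $f$ is stable, and
$P_x[f]=f(-x)$ if all poles of $f$ lie in $\IC_+$.

\begin{lem}\label{lem:poisson}
Let $x_i$ be finitely many positive numbers with
$\max x_i/\min x_i\le\kappa$, and let $w_i\ge0$ have sum $1$. Let $f$ be real,
rational, proper and stable, and put $\mu=\sum_iw_if(x_i)$. Then
\[
\sum_i w_i\,(f(x_i)-\mu)^2\le\vartheta\sum_i w_i\,P_{x_i}\big[|f|^2\big],
\qquad
\vartheta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
\]
\end{lem}

\begin{proof}
Subtracting $\mu$ from $f$ lowers the sum on the right by $\mu^2$, so assume
$\mu=0$. We reduce to two points, as is done for data processing inequalities
\cite{OP}. For fixed $f$, both sides are linear in $w$ on the polytope
\[
\Big\{w\ge0:\ \sum_iw_i=1,\ \sum_iw_if(x_i)=0\Big\},
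\]
and its vertices have at most two nonzero entries. With one nonzero entry the
left side is zero. So consider points $x\ne y$ with masses $w$ and $w'=1-w$.
The left side is then $ww'(f(x)-f(y))^2$.

Put $a_0=\sqrt{xy(wy+w'x)}$, $a_1=\sqrt{wx+w'y}$ and
\[
h(s)=\frac{(a_0+a_1s)f(s)}{(s+x)(s+y)} .
\]
Adding the two Poisson kernels gives
$wP_x[|f|^2]+w'P_y[|f|^2]=2\|h\|_{\Ht}^2$. Also
$f(x)-f(y)=\langle k,h\rangle_{\Ht}$, where
\[
k(s)=2(x+y)\Big[\frac{x}{(a_0+a_1x)(s+x)}-\frac{y}{(a_0+a_1y)(s+y)}\Big].
\]
Let $C=a_0a_1/\sqrt{xy}$, so that $C^2=xy+ww'(x-y)^2$. We use
$\langle\frac1{s+x},\frac1{s+y}\rangle_{\Ht}=\frac1{x+y}$ and the identities
\begin{align*}
(a_0+a_1x)(a_0+a_1y)&=(x+y)(xy+a_0a_1),\\
x(a_0+a_1y)^2+y(a_0+a_1x)^2&=xy\,\big((x+y)^2+4a_0a_1\big).
\end{align*}
They give $\|k\|_{\Ht}^2=2(x-y)^2/(C+\sqrt{xy})^2$. By the Cauchy--Schwarz
inequality,
\[
ww'(f(x)-f(y))^2\le\frac{C-\sqrt{xy}}{C+\sqrt{xy}}\cdot2\|h\|_{\Ht}^2 .
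\]
Since $C\le(x+y)/2$, the fraction is at most
$(\sqrt x-\sqrt y)^2/(\sqrt x+\sqrt y)^2\le\vartheta$.
\end{proof}

\begin{lem}\label{lem:hess}
Let $G$ be a relaxation system of order $n>r$ with $\kappa(G)\le7+4\sqrt3$, and
let $W$ be any weight. At every $W$-stationary model of order $r$, the Hessian
of $\|G-p/q\|^2_\HW$ in the coefficients of $p$ and $q$ is positive definite.
\end{lem}

\begin{proof}
We keep the notation $E,I,c,M,K,\Omega,\rho$ from the proof of
Theorem~\ref{thm:interp}(a). The zeros of $c$ are the points $-\alpha_k$ of
\eqref{eq:K}. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$.

\emph{Step 1: the Hessian.}
Take $(\dot p,\dot q)\neq0$ and $v$ as in \eqref{eq:curve}, and put
\[
g=\frac v\Omega,\qquad N=\frac{v}{q^2E}=gK,\qquad
n_k=\res[N,-\alpha_k]=-\alpha_k\beta_k\,g(-\alpha_k).
\]
Suppose $q(-\alpha_k)=0$, and let $\hat\phi_k$ and $e_k$ be the residues of
$G_r$ and $E$ at $-\alpha_k$. As in \eqref{eq:res}, $e_k<0$. Since $G$ has no
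negative residue, $\hat\phi_k\ge|e_k|$. From
$v(-\alpha_k)=-p(-\alpha_k)\dot q(-\alpha_k)$ we obtain
\[
n_k=\frac{v(-\alpha_k)}{q'(-\alpha_k)^2e_k}
=\frac{\hat\phi_k}{|e_k|}\,\res[\dot q/q,-\alpha_k].
\]
Put $\theta_k=|e_k|/\hat\phi_k\in(0,1]$ for these $k$, and $\theta_k=0$ for the
others. Then $\dot q/q=\sum_k\theta_kn_k/(s+\alpha_k)$. By \eqref{eq:curve},
the second derivative of the squared error in the direction $(\dot p,\dot q)$
is $2\|E\|_\HW^2\,Q$, where
\begin{equation}\label{eq:Q}
Q=\|N\|_\rho^2+2\sum_k\theta_k\,n_k\int\frac{N}{s+\alpha_k}\,d\rho .
\end{equation}
This formula does not use the bound on $\kappa(G)$.

The function $(g(s)-g(-\alpha_k))/(s+\alpha_k)$ lies in $\cP_{2r-1}/\Omega$. So
\eqref{eq:rho} and \eqref{eq:PR} give
\[
n_k\int\frac{N}{s+\alpha_k}\,d\rho
=-\alpha_k\beta_k\,g(-\alpha_k)^2\int\frac{K}{s+\alpha_k}\,d\rho\le0 .
\]
Hence replacing every $\theta_k$ by $1$ does not increase $Q$. Define
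\[
Y=\sum_k\frac{n_k}{s+\alpha_k}+\text{const},\qquad X=Y-N,
\]
with the real constant chosen so that $\int Y\,d\rho=0$. As $\int N\,d\rho=0$
by \eqref{eq:rho},
\begin{equation}\label{eq:Qlow}
Q\ge\|N\|_\rho^2+2\int NY\,d\rho
\ge\|N\|_\rho\big(\|N\|_\rho-2\|Y\|_\rho\big).
\end{equation}
Both $X$ and $Y$ are proper. The function $Y$ can be written with denominator
$c$, and $X$ with denominator $\Omega$.

\emph{Step 2: a quadrature formula.}
For $i\in I$ let $\ell_i=m_iK/(s+x_i)$ and $w_i=\int\ell_i\,d\rho$. Then
$\ell_i(-x_j)=\delta_{ij}$ for $j\in I$, and $w_i>0$ by \eqref{eq:PR}. Let $f$
be real, rational and proper, with denominator $\Omega c$. The function
$f-\sum_if(-x_i)\ell_i$ is of the same kind and vanishes at the zeros of $K$.
It therefore equals $\tilde vK/\Omega$ with $\tilde v\in\cP_{2r-1}$, and
\eqref{eq:rho} yields
\begin{equation}\label{eq:quad}
\int f\,d\rho=\sum_{i\in I}w_i\,f(-x_i).
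\end{equation}
In particular $\sum_iw_i=1$. Since $N(-x_i)=0$, we may put
$y_i=X(-x_i)=Y(-x_i)$ for $i\in I$. By \eqref{eq:quad}, $\sum_iw_iy_i=0$. Let
$V=\sum_iw_iy_i^2$.

\emph{Step 3: comparison of $X$ and $Y$.}
By partial fractions, $X(s)X(-s)=T_X(s)+T_X(-s)$, where $T_X$ is real and
proper with denominator $\Omega$. On the axis $|X|^2=2\re T_X$, so
\eqref{eq:quad} gives
\[
\|X\|_\rho^2=2\sum_iw_iT_X(-x_i)=\sum_iw_iP_{x_i}\big[|X|^2\big].
\]
Lemma~\ref{lem:poisson}, applied to $X(-s)$ with $\kappa=\kappa(G)$, shows that
$V\le\vartheta\|X\|_\rho^2$.

In the same way $Y(s)Y(-s)=T_Y(s)+T_Y(-s)$, where $T_Y$ has denominator $c$.
This time $T_Y$ is stable, so $2T_Y(x_i)=P_{x_i}[|Y|^2]$. With
$S=\sum_iw_iP_{x_i}[|Y|^2]$, formula \eqref{eq:quad} gives
\[
\|Y\|_\rho^2=2\sum_iw_iT_Y(-x_i)=2\sum_iw_i\,y_i\,Y(x_i)-S .
\]
Because $\sum_iw_iy_i=0$, we may subtract from the numbers $Y(x_i)$ their
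weighted mean. The Cauchy--Schwarz inequality and Lemma~\ref{lem:poisson} then
give
\[
\|Y\|_\rho^2\le2\sqrt{\vartheta VS}-S\le\vartheta V
\le\vartheta^2\|X\|_\rho^2 .
\]

\emph{Step 4: conclusion.}
The bound $\kappa(G)\le(2+\sqrt3)^2$ means that $\vartheta\le1/3$. Thus
$\|X\|_\rho\ge3\|Y\|_\rho$. A nonzero rational function is nonzero
$\rho$-almost everywhere, so $\|N\|_\rho>0$. If $Y=0$, then $Q>0$ by
\eqref{eq:Qlow}. If $Y\ne0$, then $Y$ is not constant, $X\ne0$, and $X$ and $Y$
have no common pole. They are therefore linearly independent, and
\[
\|N\|_\rho>\|X\|_\rho-\|Y\|_\rho\ge2\|Y\|_\rho .
\]
Again $Q>0$.
\end{proof}

\begin{thm}\label{thm:suff}
Let $G$ be a relaxation system of order $n$ with $\kappa(G)\le7+4\sqrt3$. For
every weight $W$ and every $1\le r<n$, there is exactly one $W$-stationary
model of order $r$. It is the global solution of \eqref{eq:prob} and the only
local minimizer. In particular, $G_r\in\cR_r$ solves \eqref{eq:prob} if and
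only if it has $r$ simple poles and satisfies \eqref{eq:cond}.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:first} and Corollary~\ref{cor:exist}, only uniqueness remains
to be shown. Let $G_{\Omega_0}$ and $G_{\Omega_1}$ be $W$-stationary, where
$\Omega_0$ and $\Omega_1$ are monic node polynomials
(Theorem~\ref{thm:interp}(a)). Moving all zeros linearly to the point $1$ shows
that they are joined by a path $\Omega_\tau$, $0\le\tau\le1$, of node
polynomials. Define weights by
\[
|W_{t,\tau}|^2=(1-t)|W|^2+t\,|W_{\Omega_\tau}|^2,\qquad (t,\tau)\in[0,1]^2 .
\]
These depend continuously on $(t,\tau)$ in the supremum norm.

Let $Z$ be the set of triples $(t,\tau,H)$ in which $H$ is
$W_{t,\tau}$-stationary of order $r$. It is a closed subset of
$[0,1]^2\times\cK$, hence compact. By Lemma~\ref{lem:hess} and the implicit
function theorem, the projection $Z\to[0,1]^2$ is a local homeomorphism. It is
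therefore a finite covering. As the square is simply connected, $Z$ is a
disjoint union of finitely many graphs of continuous maps on the square.

Condition \eqref{eq:orth} is linear in $|W|^2$. By Theorem~\ref{thm:interp}(b),
$Z$ thus contains the three arcs
\[
t\mapsto(t,0,G_{\Omega_0}),\qquad
\tau\mapsto(1,\tau,G_{\Omega_\tau}),\qquad
t\mapsto(t,1,G_{\Omega_1}).
\]
Their union is connected, so it lies in one graph. On the edge $t=0$, the
corresponding map takes its values in the finite set of $W$-stationary models,
so it is constant there. Hence $G_{\Omega_0}=G_{\Omega_1}$.
\end{proof}

\section{Examples showing sharpness}\label{sec:examples}

Call a weight \emph{regular} if it is real and rational, and both $W$ and $1/W$
are proper and stable. By spectral factorization, $|W|^2$ then ranges over all
even rational functions of $\omega$ that lie between two positive constants.
All weights constructed below are regular.

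\subsection{The constant $7+4\sqrt3$}

\begin{thm}\label{thm:sharp}
For every $r\ge1$ and every $\kappa_0>7+4\sqrt3$, there are a relaxation system
$G$ of order $r+1$ with $\kappa(G)<\kappa_0$, a regular weight $W$, and a
$W$-stationary model of order $r$ that is not a local minimizer of
\eqref{eq:prob}.
\end{thm}

\begin{proof}
We choose $K$ and $\rho$ first, and recover $G$ and $W$ from them.

The zeros $-x$ and $-1/x$ of $s^2+(\beta_1+2)s+1$ have ratio $7+4\sqrt3$ when
$\beta_1=2$. Fix $\beta_1>2$ for which the ratio is below $\kappa_0$. Choose
distinct $\alpha_1=1,\alpha_2,\dots,\alpha_r$ between $x$ and $1/x$, and put
\[
K(s)=s+1+\sum_{k=1}^r\frac{\beta_ks}{s+\alpha_k},\qquad
q(s)=\prod_{k=1}^r(s+\alpha_k).
\]
For small $\beta_2,\dots,\beta_r>0$, the function $M=1/K$ is a relaxation
system of order $r+1$ with $\kappa(M)<\kappa_0$. For any node polynomial
$\Omega$, the function $E=\Omega M/q^2$ has relative degree one and simple
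poles. Its residues are positive at the poles of $M$ and, by \eqref{eq:res},
negative at the zeros of $q$. Splitting the partial fractions accordingly gives
$E=G-G_r$. Here $G$ is a relaxation system with the poles of $M$, and $G_r$ has
order $r$ and denominator $q$. All $\theta_k$ in \eqref{eq:Q} equal $1$.

Let $s_1,\dots,s_{2r}$ be the points
$\pm\imath\varepsilon,\dots,\pm\imath r\varepsilon$. On the imaginary axis with
$\infty$ adjoined, let $\rho$ have mass $1/2$ at $\infty$ and mass $1/(4r)$ at
each $s_j$. Then
\[
\Phi(z):=\int\frac{K(s)}{s-z}\,d\rho
=\frac12-\frac1{4r}\sum_j\frac{K(s_j)}{z-s_j}
=\frac{\Omega(z)}{2\prod_j(z-s_j)} ,
\]
where $\Omega$ is real, monic of degree $2r$, and nonzero at each $s_j$. By
partial fractions, the vanishing of $\Phi$ at the zeros of $\Omega$ is exactly
\eqref{eq:rho}. So Lemma~\ref{lem:descent} shows that $\Omega$ is a node
polynomial; the real part in that lemma is nonnegative at $\infty$ by
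continuity.

Define $v\in\cP_{2r-1}$ by
\[
g(z)=\frac{v(z)}{\Omega(z)}=\frac1{4r\,\Phi(z)}\sum_j\frac1{z-s_j}.
\]
Then $N=gK$ equals $-1$ at each $s_j$ and $1$ at $\infty$. Since $K(0)=1$, we
have $g(-\alpha_k)\to-1/(1+\alpha_k)$ as $\varepsilon\to0$, and so
$n_k\to\alpha_k\beta_k/(1+\alpha_k)$. The expression \eqref{eq:Q} therefore
tends to
\[
1-\sum_{k=1}^r\frac{\beta_k}{1+\alpha_k}\le1-\frac{\beta_1}2<0 .
\]
Fix $\varepsilon$ for which it is negative.

It remains to smooth $\rho$. Replace the atom at each $s_j$ by a Cauchy density
of width $\eta$ centred there, and the atom at $\infty$ by one of width
$1/\eta$ centred at $0$, keeping the masses. The resulting density
$\varrho_\eta$ is even, positive and rational, and decays exactly like
$\omega^{-2}$. As $\eta\to0$, it converges weakly to $\rho$ on the extended
axis. Hence the corresponding function $\Phi_\eta$ converges to $\Phi$ locally
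uniformly in $\IC_+$. By Hurwitz's theorem and conjugate symmetry, $\Phi_\eta$
vanishes at the zeros of a node polynomial $\Omega_\eta$, with
$\Omega_\eta\to\Omega$.

Build $E$, $G$ and $G_r$ from $\Omega_\eta$, and choose a regular weight with
$|W|^2=2\pi\varrho_\eta/|E|^2$. Then \eqref{eq:rho} holds for $\Omega_\eta$ and
$\varrho_\eta\,d\omega$, so $G_r$ is $W$-stationary. With the same $v$, the
function $vK/\Omega_\eta$ tends to $N$ uniformly on the extended axis, and its
residues at the points $-\alpha_k$ converge. So $Q<0$ for small $\eta$.
\end{proof}

The constant is thus optimal for a statement that covers all weights. For one
fixed weight a larger constant may be possible.

\subsection{Systems outside the relaxation class}

Theorem~\ref{thm:interp} applies to $-G$ as well as to $G$. For every other
system its interpolation statement fails.

\begin{thm}\label{thm:conv}
Let $G\neq0$ be real, rational, stable and strictly proper, and suppose that
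neither $G$ nor $-G$ is a relaxation system. Then there are an order $r$,
possibly larger than that of $G$, a regular weight $W$, and a $W$-stationary
model $G_r$ such that $G-G_r$ has no zero in the closed right half-plane.
\end{thm}

\begin{proof}
Write $G=b/a$ in lowest terms, with $a$ monic of degree $n$. Whenever $b$ has
opposite signs at two consecutive distinct real zeros of $a$, choose a point
strictly between them. Let $c$ be the monic polynomial with these points as
simple zeros. If $\deg c=n-1$, then $a$ has $n$ simple real zeros and all
residues of $G$ have the same sign, which is excluded. So $\deg c\le n-2$.
After replacing $G$ by $-G$ if necessary, $b/c$ is positive at all real zeros
of $a$. Write $n-1-\deg c=2d+e$ with $e\in\{0,1\}$.

\emph{Step 1: candidate models.}
In the algebra $\cA=\IR[s]/(a)$, the units that are positive at the real zeros
of $a$ form a connected group $\cA^+$. Let $R>1$ exceed the moduli of all zeros
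of $a$. Then $\cA^+$ contains $b/c$, $s+R$, and $s^2+z$ for all $z>R^2$.

For distinct $z_1,\dots,z_n>R^2$, the elements $1/(s^2+z_j)$ form a basis of
$\cA$. Indeed, a linear combination of them has an even numerator of degree at
most $2n-2$. If $a(s)$ divides this numerator, then so does $a(s)a(-s)$, and the
numerator is zero. It follows that the map
$(z_1,\dots,z_n)\mapsto\prod_j(s^2+z_j)\in\cA$ has invertible differential at
such points. Hence the quotients $(s^2+z)/(s^2+z')$ with $z,z'>R^2$ generate an
open subgroup of $\cA^+$, which must be all of $\cA^+$.

We can therefore find $m$ and numbers $z_j,z_j'>R^2$ such that
\[
u=c\,(s+R)^e\prod_{j=1}^{m+d}(s^2+\varepsilon s+z_j),\qquad
q=\prod_{j=1}^{m}(s^2+2\varepsilon s+z_j')
\]
satisfy $u\equiv bq\pmod a$ when $\varepsilon=0$. By inserting common factors,
we may assume that $m\ge n$ and that $z_1,\dots,z_n$ are distinct. By the
implicit function theorem, the congruence persists for small $\varepsilon>0$
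after a continuous adjustment of $z_1,\dots,z_n$. For such $\varepsilon$, the
polynomials $u$ and $q$ are stable, coprime to each other, and coprime to $a$.

Put $r=2m$, so that $\deg u=n+r-1$, and let $p=(bq-u)/a\in\cP_{r-1}$. Then
$G_r=p/q$ has order $r$, and $E=G-G_r=u/(aq)$ has no zero in the closed right
half-plane. Suppose, for a contradiction, that for all $R$ and all small
$\varepsilon>0$ this model is not stationary for any regular weight.

\emph{Step 2: a positive real function.}
As $W$ ranges over the regular weights, the vectors
$(\langle E,s^j/q^2\rangle_\HW)_{j=0}^{2r-1}$ form a convex set that does not
contain $0$. So there is $v\in\cP_{2r-1}$ of unit coefficient norm with
$\langle E,v/q^2\rangle_\HW\ge0$ for all regular $W$. Concentrating $|W|^2$ near
a pair of frequencies $\pm\omega$ shows that $\re(\overline E\,v/q^2)\ge0$ on
the axis. Thus the proper stable function $v/(q^2E)=va/(qu)$ is positive real,
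meaning that its real part is nonnegative in $\IC_+$.

Let $\varepsilon\to0$ along a sequence on which $v$ converges. The limit is a
nonzero, proper, positive real function $F_R$ that vanishes at the $n$ zeros of
$a$. Scale it so that $F_R(1)=1$. The imaginary poles of a positive real
function are simple with positive residues. Therefore
\[
F_R(s)=\frac{h_R(s)}{c(s)(1+s/R)}+\sum_j\mu_j\,\frac{(1+\zeta_j)\,s}{s^2+\zeta_j},
\qquad \deg h_R\le\deg c+1,\quad\mu_j\ge0,\quad\zeta_j>R^2 .
\]
The first summand is stable and has the same real part on the axis as $F_R$, so
it is positive real too. Its value at $1$ and the sum $\sum_j\mu_j$ thus both
lie in $[0,1]$.

\emph{Step 3: the limit $R\to\infty$.}
By Harnack's inequality, the first summand stays bounded at each positive real
point. Hence the coefficients of $h_R$ are bounded. Along a subsequence,
$h_R\to h$ and $\sum_j\mu_j\to\mu$. Then $cF_R\to h+\mu sc$ locally uniformly in
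$\IC$. The limit is a polynomial of degree at most $\deg c+1\le n-1$. It is
nonzero at $1$ and vanishes at the $n$ zeros of $a$, which is impossible.
\end{proof}

The model just constructed has $r>n$, and we do not know whether one with $r<n$
exists for every such $G$. Once $G$ is allowed to vary, however, the failure
occurs for global minimizers of genuine reduction problems.

\begin{cor}
There are a stable system, a regular weight, and an order $r$ below that of the
system, such that \eqref{eq:prob} has a unique solution and this solution does
not interpolate the system at any point of the closed right half-plane.
\end{cor}

\begin{proof}
Take $G_r=p/q$, $E$ and $W$ from the proof of Theorem~\ref{thm:conv}. For
$0<\eta<1$, the system $G^\eta=G_r+\eta E$ has order $n+r$. Below, norms and
inner products are those of $\HW$; this norm is equivalent to the $\Ht$ norm.

Write $H\in\cR_r$ as $\tilde p/\tilde q$, with $\tilde q$ monic and stable of
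degree $r$. The coefficients of $\tilde p$ and $\tilde q$ solve the linear
system $\tilde p-\tilde qH=O((s-1)^{2r})$, which is nonsingular at $H=G_r$
because $p$ and $q$ are coprime. For $H$ near $G_r$, they therefore differ from
those of $p$ and $q$ by $O(\|H-G_r\|)$. By \eqref{eq:orth} and
\eqref{eq:curve}, $|\langle E,H-G_r\rangle|\le C\|H-G_r\|^2$ for such $H$.

Any $H$ that approximates $G^\eta$ at least as well as $G_r$ does lies within
$2\eta\|E\|$ of $G_r$. For small $\eta$ it follows that
\[
0\ge\|G^\eta-H\|^2-\|G^\eta-G_r\|^2\ge(1-2C\eta)\|H-G_r\|^2 ,
\]
and so $H=G_r$.
\end{proof}

\section{Conclusions}

For a SISO relaxation system, the weighted-$\Ht$ conditions of \cite{ABGA}
force interpolation of the original transfer function at $2r$ points of the
right half-plane. The weight affects only the position of these points. An
optimal model exists, keeps the relaxation structure, and is a rational Krylov
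projection. When $\kappa(G)\le7+4\sqrt3$, the conditions characterize the
global optimum for every weight and every $r<n$, and no larger constant has
this property. As in the unweighted problem, the interpolation points are
determined only implicitly. We have not given an iteration that computes them.

\begin{thebibliography}{99}

\bibitem{ABGA}
B.~Ani\'c, C.~Beattie, S.~Gugercin, and A.C.~Antoulas.
Interpolatory weighted-$\Ht$ model reduction.
arXiv:1201.2592, 2012.

\bibitem{BW}
L.~Baratchart and F.~Wielonsky.
Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals:
a uniqueness theorem.
\emph{Constr. Approx.}, 9:1--21, 1993.

\bibitem{BBG}
T.~Breiten, C.~Beattie, and S.~Gugercin.
Near-optimal frequency-weighted interpolatory model reduction.
arXiv:1309.0136, 2013.

\bibitem{DAKV}
T.~D\'ozsa, A.~Angino, R.~Krause, and M.~Voigt.
Norm-optimal model order reduction in reproducing kernel Hilbert spaces.
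arXiv:2610.28224, 2026.

\bibitem{GL}
A.A.~Gonchar and G.~L\'opez Lagomasino.
On Markov's theorem for multipoint Pad\'e approximants.
\emph{Math. USSR Sb.}, 34:449--459, 1978.

\bibitem{GAS}
G.C.~Goodwin, J.C.~Ag\"uero, and R.E.~Skelton.
Conditions for local convergence of maximum likelihood estimation for ARMAX
models.
In \emph{13th IFAC Symposium on System Identification}, 2003.

\bibitem{Gri}
E.~Grimme.
\emph{Krylov Projection Methods for Model Reduction}.
PhD thesis, University of Illinois at Urbana-Champaign, 1997.

\bibitem{GAB}
S.~Gugercin, A.C.~Antoulas, and C.~Beattie.
$\Ht$ model reduction for large-scale linear dynamical systems.
\emph{SIAM J. Matrix Anal. Appl.}, 30(2):609--638, 2008.

\bibitem{Hal}
Y.~Halevi.
Frequency weighted model reduction via optimal projection.
\emph{IEEE Trans. Automat. Control}, 37(10):1537--1542, 1992.

\bibitem{LSW}
J.~Leblond, E.B.~Saff, and F.~Wielonsky.
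Weighted $H^2$ rational approximation and consistency.
\emph{Numer. Math.}, 90:521--553, 2002.

\bibitem{ML}
L.~Meier and D.G.~Luenberger.
Approximation of linear constant systems.
\emph{IEEE Trans. Automat. Control}, 12:585--588, 1967.

\bibitem{MG}
P.~Mlinari\'c and S.~Gugercin.
A unifying framework for interpolatory $\mathcal L_2$-optimal reduced-order
modeling.
arXiv:2209.00714, 2022.

\bibitem{OP}
O.~Ordentlich and Y.~Polyanskiy.
Strong data processing constant is achieved by binary inputs.
\emph{IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem{SS}
T.~S\"oderstr\"om and P.~Stoica.
Some properties of the output error method.
\emph{Automatica}, 18:93--99, 1982.

\bibitem{Wil}
J.C.~Willems.
Realization of systems with internal passivity and symmetry constraints.
\emph{J. Franklin Inst.}, 301:605--621, 1976.

\bibitem{ZSAD}
U.~Zulfiqar, V.~Sreeram, M.I.~Ahmad, and X.~Du.
Frequency-weighted $\Ht$-optimal model order reduction via oblique projection.
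arXiv:2101.06745, 2021.

\end{thebibliography}
\end{document}
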